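\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\F}{\mathbb{F}}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\begin{document}
\title{Explicit Order-Optimal Sparse Quantitative Group Testing with Adversarially Perturbed Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-adaptive quantitative group testing in which at most $l$ of $n$ items are defective and an adversary may shift every count by up to $d$. For $l=n^\lambda$, $d=n^\delta$ and $n^\kappa$ permitted errors, with $0<2\delta<\kappa<\lambda<1$, Li and Wang showed that the optimal number of pools has order $\frac{1-\lambda}{\lambda-2\delta}n^\lambda$. Their optimal plans are random and come without an efficient decoder, while their explicit plan is larger by a superpolylogarithmic factor. We close this gap. Suppose that $n$ is large, that $d$ exceeds an absolute constant, and that $n/l$ and $l/d^2$ are both at least $2^{(\log n)^{3/4}}$. We construct, in deterministic polynomial time, a plan with
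$O\big(l\log(n/l)/\log(l/d^2)\big)$
pools and a polynomial-time decoder that misclassifies at most $d^2/4$ items, for every defective set and every perturbation. The hidden constant is large but absolute, so the dependence on both exponents is optimal. The result covers the boundary $\kappa=2\delta$, where it shows that an additional factor $\log n$ claimed earlier is not needed. The construction combines a noise-robust simulation of integer-weighted measurements by ordinary pools with a sparse algebraic code that can be decoded from a partly wrong syndrome.
\end{abstract}

\section{Introduction}

In quantitative group testing (QGT), also known as coin weighing, a measurement selects a pool of items and reports how many of them are defective. A count carries more than one bit, and good measurement plans exploit this. With exact counts, $(2+o(1))n/\log_2 n$ non-adaptive pools are necessary and sufficient to classify $n$ items, and explicit plans attain this number \cite{ER,Lin65,CM}.

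Counts are often inexact, because of the instrument or because they are perturbed to protect privacy \cite{DN,DY}. If an adversary may shift each count by up to $d$, then some items can always be hidden, and only partial recovery is possible. Chen and Wang \cite{CW} located the relevant threshold. With $d=n^\delta$ and $n^\kappa$ permitted errors, polynomially many pools suffice exactly when $\kappa\ge2\delta$. Li and Wang \cite{LW} determined how the number of pools depends on the exponents, up to an absolute constant, and gave an explicit optimal plan for unrestricted data.

The sparse problem, with at most $l=n^\lambda$ defectives, was left in a different state. For $2\delta<\kappa<\lambda$ its pooling complexity has order $\frac{1-\lambda}{\lambda-2\delta}n^\lambda$, but achievability in \cite{LW} rests on a random matrix. The explicit plan given there applies Hadamard matrices to the buckets of a lossless expander and has $n^\lambda2^{O(\sqrt{\log n\log\log n})}$ pools. Finding an optimal explicit plan is posed as an open problem. Better expanders alone would not solve it. The adjacency matrix of a lossless expander is the parity-check matrix of a binary code, so it has $\Omega(l\log(n/l))$ rows, which is too many by a factor of order $\log n$.

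This paper solves the problem. Our first contribution is an explicit plan with
\[
O\!\left(\frac{l\log(n/l)}{\log(l/d^2)}\right)
\]
pools and a polynomial-time decoder that makes at most $d^2/4$ errors. The constant is absolute. We require that $n$ be large, that $d\ge2^{14}$, and that $n/l$ and $l/d^2$ be at least $2^{(\log n)^{3/4}}$. These conditions hold throughout the range $0<2\delta\le\kappa<\lambda<1$ of \cite{LW}. Our second contribution concerns the boundary $\kappa=2\delta$. The pooling complexity there is stated in \cite{LW} to be larger by a factor $\log n$, and we show that it is not.

The perturbation is an obstacle in its own right. It is natural to measure the syndrome of a good code and then decode it. But the adversary can hide a few flipped items, and in a dense algebraic code one flip changes almost every check symbol. We therefore need a code with optimal redundancy in which each item touches few checks, and whose decoder still works when some checks are wrong. We also need each pool to deliver $\Omega(\log(l/d^2))$ bits of the syndrome despite the noise.

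The construction has three parts. First, we show that an integer matrix whose columns have small $\ell_1$-norm can be simulated by a proportional number of $\{0,1\}$ pools, with a controlled loss in noise tolerance. This lets one pool carry many check symbols. Second, we take a code on a fiber product of Kummer curves and rewrite its checks so that each item touches $n^{o(1)}$ of them, losing only an absolute constant in redundancy. Wrong checks are handled by a polynomial that annihilates all of them and vanishes on few items. Third, an expander stage of negligible size reduces the remaining errors to $d^2/4$.

\subsection*{Related Works}
For exact counts and at most $l$ defectives, Grebinski and Kucherov \cite{GK} proved that $O(l\log(n/l)/\log l)$ non-adaptive pools suffice, and Bshouty \cite{Bsh09} attained this order adaptively in polynomial time. BCH codes give explicit non-adaptive plans with $O(l\log n)$ pools, and Kowalski and Pajak \cite{KP} give explicit plans for capped counts with polylogarithmic overhead. Hahn-Klimroth and M\"uller \cite{HM} obtain efficient decoding at the optimal order for a random defective set and exact counts. Random noise is treated in \cite{SC,LSLM}, and a limited number of arbitrarily wrong answers in \cite{Bsh12}. None of these works treats a worst-case perturbation of every count. Restricted isometries do tolerate such perturbations, but they need $\Omega(l\log(n/l))$ rows, and the recent explicit ones of K\"ummerle and Mixon \cite{KM} use $l^{3/2+o(1)}$ rows.

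Several of our tools come from elsewhere. The Boolean functions of Section~\ref{sec:basic} develop the constructions of Lindstr\"om \cite{Lin65} and Bshouty \cite{Bsh09}. The restriction to the middle layers of the cube is in the spirit of Alman and Williams \cite{AW}. Evaluating a polynomial at an extension-field point from its derivatives on a subfield grid is due to Bhargava, Ghosh, Kumar and Mohapatra \cite{BGKM}, and the high rate of such tables is the principle behind multiplicity codes \cite{KSY}. Our algebraic decoder extends decoding by error-locating pairs \cite{Pel} to a wrong syndrome. The last stage follows the Hadamard--expander embedding of \cite{LW}, with a decoder of the kind used in \cite{Spi,JXHC}.

Section~\ref{sec:problem} formulates the problem and states its fundamental limits. Section~\ref{sec:construction} gives the construction and the decoder. Section~\ref{sec:proofs} completes the proofs of the limits, and Section~\ref{sec:end} concludes.

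\section{The Sparse Quantitative Group Testing Problem and Its Fundamental Limits}\label{sec:problem}

\subsection{Problem formulation}
Logarithms are to base $2$. The problem has the following elements.
\begin{enumerate}
\item Data: an unknown vector $\bm x\in\{0,1\}^n$ with $\norm{\bm x}_0\le l$.
\item Measurements: a pooling matrix $\mb R\in\{0,1\}^{s\times n}$, fixed in advance. Its height $s$ is the \emph{pooling complexity}.
\item Outcomes: any vector $\bm y$ with $\norm{\bm y-\mb R\bm x}_\infty\le d$.
\item Detection: an estimate $\hat{\bm x}\in\{0,1\}^n$ computed from $\bm y$. Its number of errors is $\norm{\hat{\bm x}-\bm x}_0$.
\end{enumerate}

\begin{definition}[\cite{LW}]
The matrix $\mb R$ is \emph{$(n,k,d,l)$-detecting} if $\norm{\mb R\bm x-\mb R\bm x'}_\infty>2d$ for all data vectors $\bm x,\bm x'$ with $\norm{\bm x-\bm x'}_0>k$. The least height of such a matrix is denoted by $s^*(n,k,d,l)$.
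\end{definition}

\begin{definition}
Put $L=\log n$ and $\Lambda=2^{L^{3/4}}$. A triple of positive integers $(n,l,d)$ is \emph{admissible} if
\[
d\ge2^{14},\qquad n/l\ge\Lambda,\qquad l/d^2\ge\Lambda .
\]
For such a triple we write
\[
\Phi=\frac{l\log(n/l)}{\log(l/d^2)} .
\]
\end{definition}

All asymptotic statements are for $n\to\infty$, uniformly over admissible $l$ and $d$. Polynomial time means $n^{O(1)}$ with an absolute exponent. When $d$ is an integer, rounding the outcomes keeps them within $d$ of the true counts, so our decoders may assume that $\bm y$ is an integer vector.

\subsection{Fundamental limits on the pooling complexity}

\begin{theorem}\label{thm:main}
Let $(n,l,d)$ be admissible with $n$ sufficiently large, and let $d^2/2\le k\le l/\Lambda$. Then
\[
(2-o(1))\,\Phi\le s^*(n,k,d,l)\le10^5\,\Phi .
\]
The upper bound is attained by a matrix that is constructed in deterministic polynomial time and has a deterministic polynomial-time decoder making at most $d^2/4$ errors.
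\end{theorem}
\begin{IEEEproof}
The theorem follows from the next two lemmas, which are proved in Section~\ref{sec:proofs}. In the converse, note that $k\log(n+1)=o(l)$ and that both logarithms in $\Phi$ tend to infinity.

\begin{lemma}[Explicit achievability]\label{lem:ach}
For admissible $(n,l,d)$ with $n$ sufficiently large, an $(n,d^2/2,d,l)$-detecting matrix of height at most $10^5\Phi$ can be constructed in deterministic polynomial time. It has a deterministic polynomial-time decoder that makes at most $d^2/4$ errors for every data vector and every perturbation.
\end{lemma}

\begin{lemma}[Converse]\label{lem:conv}
For integers $l\le n$ and reals $k\ge0$ and $0<d\le\sqrt l$,
\[
s^*(n,k,d,l)\ge\frac{l\log\lfloor n/l\rfloor-k\log(n+1)}{\frac12\log(l/d^2)+2}.
\]
\end{lemma}
\end{IEEEproof}

The converse is essentially that of \cite{LW}. Applying Lemma~\ref{lem:ach} with $l=\lfloor n^\lambda\rfloor$ and $d=\lceil n^\delta\rceil$, and Lemma~\ref{lem:conv} with $d=n^\delta$, gives the following.

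\begin{corollary}\label{cor:poly}
Fix $0<2\delta\le\kappa<\lambda<1$. Then
\[
(2-o(1))\frac{1-\lambda}{\lambda-2\delta}\,n^\lambda\le s^*(n,n^\kappa,n^\delta,n^\lambda)\le(10^5+o(1))\frac{1-\lambda}{\lambda-2\delta}\,n^\lambda ,
\]
and the upper bound is attained with deterministic polynomial-time construction and decoding.
\end{corollary}

For $\kappa=2\delta$, Theorem~II.2 and Lemma~II.4 of \cite{LW} assert a lower bound of order $n^\lambda\log n$. Corollary~\ref{cor:poly} shows that this case of those statements is incorrect. The last inequality in the converse proof of \cite{LW} yields the bound without the logarithm in both cases.

\section{Explicit Construction of an Order-Optimal Non-Adaptive Pooling}\label{sec:construction}

The pooling matrix is a vertical concatenation of two matrices $\mb Q$ and $\mb P$. Section~\ref{sec:basic} gives the basic simulation. Section~\ref{sec:large} uses it to build $\mb Q$, which accounts for almost all of the pools and determines the data up to $o(l)$ errors. Section~\ref{sec:small} builds $\mb P$, which reduces the errors to $d^2/4$. The decoders are in Section~\ref{sec:decode}, and Section~\ref{sec:final} combines them.

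\subsection{A basic construction for simulating integer-weighted measurements}\label{sec:basic}

Writing weights of size $W$ in binary costs a factor $\log W$ in the number of pools. The next theorem avoids this cost when the columns have small $\ell_1$-norm.

\begin{theorem}[Basic construction]\label{thm:sim}
Let $W$ be a sufficiently large power of two. Let $\mb V\in\mathbb Z^{M\times n}$ have columns of $\ell_1$-norm at most $W$. In time polynomial in $M$, $n$ and $W$, one can construct a pooling matrix of height at most $14(M+W^8)$ and a linear map with the following property. For every $\bm x$, the map sends any outcome vector with perturbation at most $d$ to a vector $\tilde{\bm u}$ with
\[
\norm{\tilde{\bm u}-\mb V\bm x}_2\le39W^2d .
\]
\end{theorem}
\begin{IEEEproof}
Put $\nu=8\log W$. Identify subsets $T\subseteq[\nu]$ with vectors in $\F_2^\nu$, and write $\chi_T(z)=(-1)^{\langle T,z\rangle}$. Let $\mc T$ consist of the sets $T$ with $\big||T|-\nu/2\big|\le\sqrt\nu$. By Chebyshev's inequality, $|\mc T|\ge\frac34 2^\nu$.

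For each $T\in\mc T$, choose a linear code $C_T\subseteq\F_2^\nu$ that is supported on $T$, has dimension $\nu/4$, and has minimum distance greater than $2\sqrt\nu$. A basis can be chosen greedily, because for large $\nu$
\[
2^{\nu/4}\sum_{i\le2\sqrt\nu}\binom\nu i<2^{\nu/2-\sqrt\nu}.
\]
For each of the $W^2$ linear functionals $\sigma$ on $C_T$, let
\[
Z_{T,\sigma}=\{z\in\F_2^\nu:\langle w,z\rangle=\sigma(w)\text{ for all }w\in C_T\}.
\]
For fixed $T$, these sets partition $\F_2^\nu$. Define
\[
f_{T,\sigma}=\chi_T\mathbf 1_{Z_{T,\sigma}}=W^{-2}\sum_{w\in C_T}(-1)^{\sigma(w)}\chi_{T+w}.
\]
If $w\in C_T$ is nonzero, then $T+w=T\setminus w$ has fewer than $\nu/2-\sqrt\nu$ elements and lies outside $\mc T$. Hence the only nonzero Fourier coefficient of $f_{T,\sigma}$ on $\mc T$ is the one at $T$, and it equals $W^{-2}$ for every $\sigma$.

Let $J$ be the least power of two with $J|\mc T|\ge M$. Pad $\mb V$ with zero rows and index its rows by pairs $(\beta,T)\in\F_2^{\log J}\times\mc T$. Fix a column of $\mb V$, and write it as a sum of at most $W$ signed unit vectors, the $i$-th having sign $\epsilon_i$ and position $(\beta_i,T_i)$.

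We choose functionals $\sigma_i$ so that no point lies in more than eight of the sets $Z_{T_i,\sigma_i}$. Let $N(z)$ count the sets chosen so far that contain $z$, and consider the potential $\sum_zW^{N(z)}$. Its initial value is $2^\nu=W^8$. A uniformly random next functional multiplies its expectation by $1+(W-1)/W^2\le1+1/W$. If we always choose a minimizing functional, the final potential is at most $eW^8<W^9$. Thus $N(z)\le8$ for every $z$.

Define the corresponding column of a matrix $\mb A$, with rows indexed by $(z',z)\in\F_2^{\log J}\times\F_2^\nu$, to be
\[
(z',z)\longmapsto\sum_i\epsilon_i\,\chi_{\beta_i}(z')\,f_{T_i,\sigma_i}(z).
\]
The entries of $\mb A$ are integers in $[-8,8]$. For $T\in\mc T$, the Fourier coefficient of $\mb A\bm x$ at $(\beta,T)$ is $W^{-2}(\mb V\bm x)_{\beta,T}$.

Add $8$ to every entry of $\mb A$, and use the five binary digit matrices of the result as pools, together with the pool of all items. Their outcomes give every entry of $\mb A\bm x$ to within $31d+8d=39d$. Take the Fourier coefficients of this estimate and multiply by $W^2$. Parseval's identity gives the claimed error bound. The height is $5J2^\nu+1$, and either $J=1$ or $J2^\nu<\frac83M$.
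\end{IEEEproof}

\subsection{Explicit construction of the pooling matrix for data pairs at large Hamming distance}\label{sec:large}

From now on, $(n,l,d)$ is admissible and $n$ is sufficiently large.

\subsubsection{Parameters}
Put $t=3\lceil L^{1/3}\rceil$ and $m=t^2-t+1$. Let $q$ be the least prime with $q\ge2^{L^{2/3}}$ and $q\equiv t\pmod m$. The Siegel--Walfisz theorem \cite{Dav} implies that, for large $X$, the interval $[X,2X]$ contains a prime in every reduced residue class to every modulus at most $(\log X)^2$. Since $\gcd(t,m)=1$ and $m=O(L^{2/3})$, we have $q\le2^{1+L^{2/3}}$.

Set $h_0=q+1$ and $h=mh_0$. Define the integer $c\ge1$ by $qh^c\le l<qh^{c+1}$, and put
\[
E=\lceil3l/h^c\rceil,\qquad \mu=m+3c+4,\qquad \rho=\left\lfloor\frac{\log(l/d^2)}{100\log q}\right\rfloor .
\]
Let $b$ be the least odd multiple of $3$ with $q^b\ge q^4n/l$. Let $\F$ be the field with $q^{2b}$ elements. It has polynomial size, so it can be constructed by exhaustive search.

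Since $c+1\le L^{1/3}$, we have $m\ge4c(c+1)$. Each of $L$, $c!$, $m^c$, $\mu^c$, $b$ and $\rho$ is $q^{o(1)}$, while $\Lambda$ exceeds every fixed power of $q$. Moreover,
\begin{equation}\label{eq:par}
E\le q^{2+o(1)},\qquad (E-c)h^c\ge2l,\qquad \frac b\rho=(100+o(1))\frac{\log(n/l)}{\log(l/d^2)} .
\end{equation}
Finally, $m$ divides $q^2-q+1$. Hence $h$ divides $q^3+1$, which divides $q^b+1$.

\subsubsection{The items as points of a curve}
Fix distinct $\omega_1,\dots,\omega_c\in\F_{q^b}$. Let $\mc X=\F_{q^b}\setminus\{\omega_1,\dots,\omega_c\}$ and
\[
\mc P=\{(a,\bm\eta)\in\mc X\times\F^c:\ \eta_i^h=a-\omega_i\text{ for }1\le i\le c\}.
\]
The norm $\eta\mapsto\eta^{q^b+1}$ maps $\F^*$ onto $\F_{q^b}^*$, and $h$ divides $q^b+1$. So every element of $\F_{q^b}^*$ has exactly $h$ roots of order $h$ in $\F$. Therefore
\[
|\mc P|=(q^b-c)h^c\ge\frac{q^4n}{2l}\cdot\frac l{qh}\ge n .
\]
We identify the items with $n$ distinct points $(a_j,\bm\eta_j)$ of $\mc P$, and write $F(j)$ for the value of a polynomial $F(X,Y_1,\dots,Y_c)$ at the $j$-th point.

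Let $\mc L_r$ be the $\F$-span of the monomials $X^e\bm Y^{\bm e}$ with $0\le e<r$ and $\bm e\in\{0,\dots,h-1\}^c$. Write $\mc L=\mc L_E$.

\begin{lemma}\label{lem:curve}
\begin{enumerate}
\item[(a)] A nonzero $F\in\mc L_r$ vanishes at no more than $(r-1+c)h^c$ points of $\mc P$.
\item[(b)] The evaluation functionals on $\mc L$ at any $2l$ or fewer points of $\mc P$ are linearly independent.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) The ring $\mc R=\F[X,\bm Y]/(Y_i^h-X+\omega_i:1\le i\le c)$ is a free $\F[X]$-module whose basis is the $h^c$ monomials $\bm Y^{\bm e}$. The field $\F$ contains $h$ distinct $h$-th roots of unity. The elements $X-\omega_i$ generate a subgroup of order $h^c$ in $\F(X)^*$ modulo $h$-th powers. By Kummer theory \cite[Ch.~VI, \S8]{Lang}, adjoining their $h$-th roots gives a field extension of degree $h^c$. Thus $\mc R$ is a domain.

Multiplication by $F$ on $\mc R$ is therefore a nonsingular $h^c\times h^c$ matrix over $\F[X]$. Its entries have degree at most $r-1+c$. For $a\in\mc X$, the quotient $\mc R/(X-a)$ is the algebra of functions on the $h^c$ points above $a$. If $F$ vanishes at $z$ of these points, the matrix has corank $z$ at $X=a$, and so $(X-a)^z$ divides its determinant. The determinant has degree at most $(r-1+c)h^c$, which proves (a).

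(b) Let $v:\mc P\to\F$ be nonzero and orthogonal to $\mc L$. Put $\hat v_{\bm e}(a)=\sum_{\bm\eta}v(a,\bm\eta)\bm\eta^{\bm e}$, where the sum is over the points above $a$. Each $\hat v_{\bm e}$ is orthogonal on $\mc X$ to all polynomials of degree less than $E$. By Reed--Solomon duality, $\hat v_{\bm e}(a)=\gamma_ag_{\bm e}(a)$, where $\deg g_{\bm e}<|\mc X|-E$ and the constants $\gamma_a\ne0$ do not depend on $\bm e$. Fourier inversion over the $h$-th roots of unity gives
\[
v(a,\bm\eta)=h^{-c}\gamma_a(\eta_1\cdots\eta_c)^{1-h}\sum_{\bm e}g_{\bm e}(a)\,\bm\eta^{(h-1)\bm 1-\bm e}.
\]
The sum is the value of a nonzero element of $\mc L_{|\mc X|-E}$. By (a), $v$ has at least $(E+1-c)h^c$ nonzero entries, and this exceeds $2l$ by \eqref{eq:par}.
\end{IEEEproof}

\subsubsection{Sparse checks}
The checks given by $\mc L$ are dense. We replace each evaluation by a short combination of entries of a table that is shared by all items. For $G\in\F[Z_1,\dots,Z_c]$, let $\partial^{\bm\alpha}G(\bm p)$ denote the Hasse derivative, that is, the coefficient of $\bm Z^{\bm\alpha}$ in $G(\bm p+\bm Z)$. Put
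\[
\mc J=\F_q^c\times\{\bm\alpha\in\mathbb Z_{\ge0}^c:\alpha_1+\dots+\alpha_c<\mu\}.
\]

\begin{lemma}\label{lem:local}
For every $\bm z\in\F^c$, one can compute in polynomial time a vector $\theta(\bm z)\in\F^{\mc J}$ with at most $q^{2+o(1)}$ nonzero entries such that
\[
G(\bm z)=\sum_{(\bm p,\bm\alpha)\in\mc J}\theta_{\bm p,\bm\alpha}(\bm z)\,\partial^{\bm\alpha}G(\bm p)
\]
for every $G$ of total degree less than $\mu q$.
\end{lemma}
\begin{IEEEproof}
Write $\F=\F_{q^2}(\xi)$ and $\bm z=\bm f(\xi)$, where the coordinates of $\bm f$ are polynomials over $\F_{q^2}$ of degree less than $b$. The polynomial $G(\bm f(T))$ has degree less than $b\mu q\le q^2$. By Lagrange interpolation, $G(\bm z)$ is a linear combination of the values of $G$ at $b\mu q$ points $\bm f(\tau)\in\F_{q^2}^c$, with coefficients independent of $G$.

Fix $\zeta\in\F_{q^2}\setminus\F_q$, and write one such point as $\bm p+\zeta\bm p'$ with $\bm p,\bm p'\in\F_q^c$. The polynomial $g(T)=G(\bm p+T\bm p')$ has degree less than $\mu q$. By Hermite interpolation, $g(\zeta)$ is a fixed linear combination of the Hasse derivatives of $g$ of orders $i<\mu$ at the points $\tau\in\F_q$. These derivatives equal
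\[
\sum_{|\bm\alpha|=i}(\bm p')^{\bm\alpha}\,\partial^{\bm\alpha}G(\bm p+\tau\bm p').
\]
In total, at most $b\mu q\cdot q\cdot\mu^c=q^{2+o(1)}$ indices of $\mc J$ are used.
\end{IEEEproof}

One table serves a simplex of exponents, whereas $\mc L$ has a cube of exponents. Enclosing the cube in a single simplex would cost a factor exponential in $c$. Instead we divide the cube into $c!$ simplices, as in Kuhn's triangulation \cite{Kuhn}. For a permutation $\pi$ of $[c]$, define
\begin{align*}
\Delta_\pi\bm e&=(e_{\pi(1)}-e_{\pi(2)},\ \dots,\ e_{\pi(c-1)}-e_{\pi(c)},\ e_{\pi(c)}),\\
\bm z^\pi_j&=(\eta_{j,\pi(1)},\ \eta_{j,\pi(1)}\eta_{j,\pi(2)},\ \dots,\ \eta_{j,\pi(1)}\cdots\eta_{j,\pi(c)}).
\end{align*}
Then $(\bm z_j^\pi)^{\Delta_\pi\bm e}=\bm\eta_j^{\bm e}$, and the coordinates of $\Delta_\pi\bm e$ sum to $e_{\pi(1)}$. Let $N_j^\pi\ne0$ be the product of the coordinates of $\bm z_j^\pi$.

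Define a matrix $\mb U$ over $\F$ with one column for each item. Its rows are indexed by the set $\mc I$ of tuples $(\pi,i,\bm p,\bm\alpha)$, where $\pi$ is a permutation, $0\le i<2E+c$, and $(\bm p,\bm\alpha)\in\mc J$. Its entries are
\begin{equation}\label{eq:U}
\mb U_{(\pi,i,\bm p,\bm\alpha),\,j}=a_j^{\,i}\,(N_j^\pi)^{-3h_0}\,\theta_{\bm p,\bm\alpha}(\bm z_j^\pi).
\end{equation}
Each column has at most $c!\,(2E+c)\,q^{2+o(1)}\le q^{4+o(1)}$ nonzero entries. Using $m\ge4c(c+1)$ and $h^c\le l/q$, the number of rows is
\begin{equation}\label{eq:rows}
|\mc I|=(2E+c)\,q^c\,c!\binom{\mu+c-1}{c}\le(2E+c)\,q^c(m+4c+4)^c\le e\,(2E+c)h^c\le20l .
\end{equation}

\subsubsection{The pooling matrix}
Expand each entry of $\mb U$ in a fixed basis of $\F$ over $\F_q$, and represent the $2b$ coordinates by integers in $\{0,\dots,q-1\}$. This gives an integer matrix $\mb U_0$ with $2b|\mc I|$ rows. Its columns have $\ell_1$-norm at most $q^{5+o(1)}\le q^6$.

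Split the rows of $\mb U_0$ into groups of $\rho$, padding the last group with zero rows. Replace each group $\bm r_0,\dots,\bm r_{\rho-1}$ by the single row $\sum_iq^{11i}\bm r_i$, and call the result $\mb U_1$. Let $W$ be the least power of two with $W\ge q^{11\rho}$. The columns of $\mb U_1$ have $\ell_1$-norm at most $W$, and $W\le2(l/d^2)^{0.11}$. We define $\mb Q$ to be the pooling matrix that Theorem~\ref{thm:sim} assigns to $\mb U_1$.

It costs nothing to let the decoder start from a known reference vector $\bm x_0$. The problem of Section~\ref{sec:problem} is the case $\bm x_0=\bm 0$.

\begin{theorem}\label{thm:Q}
The matrix $\mb Q$ has height at most $(56000+o(1))\Phi$. Let $\bm x,\bm x_0\in\{0,1\}^n$ satisfy $\norm{\bm x-\bm x_0}_0\le l$. From $\bm x_0$ and the perturbed outcomes of $\mb Q$ on $\bm x$, one can compute in polynomial time a vector in $\F^{\mc I}$ that differs from $\mb U(\bm x-\bm x_0)$ in at most $l/q^4$ entries.
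\end{theorem}
\begin{IEEEproof}
The height is at most $14(\lceil2b|\mc I|/\rho\rceil+W^8)$. We have $W^8=O(l^{0.88})=o(l/L)$ and $\Phi\ge l/L$. The height bound now follows from \eqref{eq:par} and \eqref{eq:rows}.

Put $\bm v=\bm x-\bm x_0$. Round the estimate of $\mb U_1\bm x$ given by Theorem~\ref{thm:sim}, and subtract $\mb U_1\bm x_0$. The result differs from $\mb U_1\bm v$ in at most
\[
4(39W^2d)^2=O\big(l\,(l/d^2)^{-0.56}\big)\le l/q^5
\]
entries. Since $\norm{\mb U_0\bm v}_1\le lq^6$, at most $2l/q^5$ entries of $\mb U_0\bm v$ have absolute value $q^{11}/2$ or more.

Expand each estimated entry of $\mb U_1\bm v$ in base $q^{11}$, with digits in $(-q^{11}/2,q^{11}/2)$, and keep the lowest $\rho$ digits. This recovers the entries of $\mb U_0\bm v$ in all but $3l/q^5$ groups. Reducing modulo $q$ gives $\mb U\bm v$ with at most $3\rho l/q^5\le l/q^4$ wrong entries.
\end{IEEEproof}

\subsection{Explicit construction of the pooling matrix for data pairs at small Hamming distance}\label{sec:small}

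A Hadamard matrix alone would leave $Cd^2$ errors for some constant $C>1$, which is not enough at $\kappa=2\delta$. We improve the constant by using the fact that \emph{every} outcome is accurate to within $d$.

\begin{lemma}\label{lem:gain}
Let $M\ge4$ be a power of four. In time polynomial in $M$, one can construct a $\{\pm1\}$-matrix $\mb S$ with $M$ columns and $O(M\log^2M)$ rows with the following property. If $d\ge2^{14}$, $\bm w\in\mathbb R^M$ and $\norm{\mb S\bm w}_\infty\le6d$, then at most $d^2/32$ entries of $\bm w$ have absolute value $1/2$ or more.
\end{lemma}
\begin{IEEEproof}
Put $B=2^{22}$, and let $\mb H$ be the Sylvester Hadamard matrix of order $M$. We use two auxiliary objects.

The first is a family of $O(\log^2M)$ maps $g:[M]\to[B]$ under which any two distinct indices collide with probability at most $2/B$. To construct it, regard each index $i$ as a binary polynomial $f_i$ of degree less than $\log M$. Take a field $\mathbb K$ of characteristic two with $B\log M\le|\mathbb K|<2B\log M$. For $a,a'\in\mathbb K$, let $g(i)$ consist of the first $22$ binary coordinates of $a f_i(a')$.

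The second is a regular graph on $[M]$, of absolutely bounded degree, in which any two vertex sets of density at least $2^{-15}/B$ are joined by an edge. The Margulis--Gabber--Galil graph on $M$ vertices is $8$-regular, with nontrivial eigenvalues of absolute value at most $5\sqrt2$ \cite[Sec.~8]{HLW}. By the expander mixing lemma, a fixed power of it has the required property.

For each map $g$, vertex $z$, tuple $(z_1,\dots,z_B)$ of neighbors of $z$, and sign vector $\bm\epsilon\in\{\pm1\}^B$, include in $\mb S$ the row
\[
i\longmapsto\epsilon_{g(i)}\,\mb H_{z_{g(i)},\,i}.
\]

Suppose that $\bm w$ has $k>d^2/32\ge B$ entries of absolute value at least $1/2$. For a map $g$, let $k_\beta$ count those lying in $g^{-1}(\beta)$. By averaging, some $g$ satisfies
\[
\sum_\beta k_\beta^2\le k+2k^2/B\le3k^2/B .
\]
Call $\beta$ heavy if $k_\beta\ge k/(2B)$. The heavy classes contain at least $k/2$ of these entries. By Cauchy--Schwarz, at least $B/12$ classes are heavy.

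Let $\bm w_\beta$ agree with $\bm w$ on $g^{-1}(\beta)$ and vanish elsewhere, and put $\varphi_\beta=\mb H\bm w_\beta$. Maximizing over the signs shows that
\begin{equation}\label{eq:sumabs}
\sum_\beta|\varphi_\beta(z_\beta)|\le6d
\end{equation}
whenever $z_1,\dots,z_B$ have a common neighbor. In particular, $\norm{\varphi_\beta}_\infty\le6d$.

For heavy $\beta$, the mean of $\varphi_\beta^2$ is $\norm{\bm w_\beta}_2^2\ge k/(8B)$. Hence the set $Z_\beta=\{z:\varphi_\beta(z)^2\ge k/(16B)\}$ has density at least $k/(576Bd^2)>2^{-15}/B$. The vertices with no neighbor in $Z_\beta$ therefore have density less than $2^{-15}/B$. So some vertex has a neighbor in every heavy $Z_\beta$, and \eqref{eq:sumabs} gives
\[
6d\ge\frac B{12}\sqrt{\frac k{16B}}=\frac{\sqrt{Bk}}{48}>7d .
\]
This is a contradiction.
\end{IEEEproof}

We use the expanders of Guruswami, Umans and Vadhan \cite[Theorem~3.5]{GUV} in the following form. For $K_0\le n$ and $0<\gamma\le1$, there is an explicit map $\Gamma:[n]\times[D]\to[M]$ with
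\[
D\le\big(O(\log^2n)\big)^{1+1/\gamma},\qquad M\le D^2K_0^{1+\gamma},
\]
such that $|\Gamma(A\times[D])|\ge\frac{15}{16}D|A|$ whenever $|A|\le K_0$.

Put $K=\lceil l/\sqrt q\rceil$, and take $K_0=5K$ and $\gamma=L^{-1/2}$. Increase $M$ to a power of four. Then $D=q^{o(1)}$ and $M\le Kq^{o(1)}$. For $i\in[D]$, let $\mb B_i$ be the $M\times n$ matrix whose $j$-th column is the unit vector at $\Gamma(j,i)$. Let $\mb B$ be the vertical concatenation of $\mb B_1,\dots,\mb B_D$.

Each matrix $\mb S\mb B_i$ has entries $\pm1$. We define $\mb P$ to consist of the indicators of the $+1$ entries in the rows of these matrices, together with the pool of all items.

\begin{theorem}\label{thm:P}
The matrix $\mb P$ has height $o(\Phi)$. For every $\bm x\in\{0,1\}^n$, its perturbed outcomes yield in polynomial time an integer vector that differs from $\mb B\bm x$ in at most $Dd^2/32$ entries.
\end{theorem}
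\begin{IEEEproof}
The height is $O(DM\log^2M)\le l\,q^{-1/2+o(1)}=o(l/L)$. Twice the outcome of a pool, minus the outcome of the pool of all items, gives the corresponding entry of $\mb S\mb B_i\bm x$ to within $3d$. For each $i$, use linear programming to find a real vector $\bm u_i$ such that $\mb S\bm u_i$ is within $3d$ of these estimates in every coordinate. The program is feasible, since $\mb B_i\bm x$ is a solution. Then $\norm{\mb S(\bm u_i-\mb B_i\bm x)}_\infty\le6d$. By Lemma~\ref{lem:gain}, rounding $\bm u_i$ gives $\mb B_i\bm x$ with at most $d^2/32$ wrong entries.
\end{IEEEproof}

\subsection{Decoding algorithms and complexities}\label{sec:decode}

\subsubsection{Decoding the algebraic checks}
We must decode without knowing which checks are wrong. The first step is to turn the checks into a trilinear form in such a way that the effect of each wrong check can be removed by a few linear conditions.

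Let $\mc G\subseteq\mc L_1$ be the span of the monomials $\bm Y^{\bm e}$ with $\bm e\in\{0,\dots,h_0-1\}^c$. Since $h=mh_0$,
\begin{equation}\label{eq:blocks}
\mc L=\bigoplus_{e,\bm f}X^e\bm Y^{\bm f}\mc G,\qquad 0\le e<E,\quad\bm f\in\{0,h_0,\dots,(m-1)h_0\}^c .
\end{equation}
Thus each $F\in\mc L$ has $Em^c$ \emph{components} in $\mc G$. For a permutation $\pi$, let $G\mapsto G^\pi$ be the linear map on $\mc G$ that sends $\bm Y^{\bm e}$ to $\bm Z^{\Delta_\pi\bm e+h_0\bm 1}$. All these exponents are nonnegative, and
\begin{equation}\label{eq:lift}
\deg G^\pi<(c+1)h_0,\qquad G^\pi(\bm z_j^\pi)=(N_j^\pi)^{h_0}G(j).
\end{equation}

\begin{lemma}\label{lem:form}
There is a polynomial-time computable linear map $\bm u\mapsto\Psi_{\bm u}$, from $\F^{\mc I}$ to trilinear forms on $\mc L\times\mc L\times\mc G$, with the following properties.
\begin{enumerate}
\item[(a)] For every $\bm v\in\F^n$, we have $\Psi_{\mb U\bm v}(F,F',G)=\sum_jv_jF(j)F'(j)G(j)$.
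\item[(b)] For every $\bm u\in\F^{\mc I}$, there is a subspace $\mc G_{\bm u}\subseteq\mc G$ of codimension at most $\mu^c\norm{\bm u}_0$ such that $\Psi_{\bm u}(F,F',G)=0$ whenever $G\in\mc G_{\bm u}$ or all components of $F$ lie in $\mc G_{\bm u}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
It suffices to define the form on each pair of summands $(e,\bm f)$, $(e',\bm f')$ of \eqref{eq:blocks}. Using each equation $Y_i^h=X-\omega_i$ at most once, we can write
\[
X^{e+e'}\bm Y^{\bm f+\bm f'}=\Big(\sum_{0\le i<2E+c}\gamma_iX^i\Big)\bm Y^{\bm g}\quad\text{on }\mc P,
\]
with $\gamma_i\in\F$ and $\bm g\in\{0,\dots,h-1\}^c$. For this pair, fix a permutation $\pi$ with $g_{\pi(1)}\ge\dots\ge g_{\pi(c)}$. Then $\Delta_\pi\bm g$ is nonnegative. For $G_1,G_2,G\in\mc G$, set
\[
\Psi_{\bm u}\big(X^e\bm Y^{\bm f}G_1,\,X^{e'}\bm Y^{\bm f'}G_2,\,G\big)
=\sum_i\gamma_i\sum_{(\bm p,\bm\alpha)\in\mc J}u_{\pi,i,\bm p,\bm\alpha}\;
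\partial^{\bm\alpha}\big[\bm Z^{\Delta_\pi\bm g}\,G_1^\pi G_2^\pi G^\pi\big](\bm p).
\]
By \eqref{eq:lift}, the polynomial in brackets has degree less than
\[
h+3(c+1)h_0=(m+3c+3)(q+1)\le\mu q .
\]
If $\bm u$ is the $j$-th column of $\mb U$, then Lemma~\ref{lem:local}, \eqref{eq:U} and \eqref{eq:lift} show that the defining expression equals
\[
\Big(\sum_i\gamma_ia_j^i\Big)\bm\eta_j^{\bm g}\,G_1(j)G_2(j)G(j).
\]
This proves (a).

For (b), let $\mc G_{\bm u}$ consist of those $G$ such that, for every index $(\pi,i,\bm p,\bm\alpha)$ in the support of $\bm u$, all Hasse derivatives of $G^\pi$ of order less than $\mu$ vanish at $\bm p$. Each index imposes at most $\mu^c$ linear conditions. If one factor of a product vanishes to order $\mu$ at $\bm p$, then so does the product. Hence the defining expression is zero when $G$ or $G_1$ lies in $\mc G_{\bm u}$.
\end{IEEEproof}

\begin{theorem}\label{thm:algdec}
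Let $\bm v\in\{0,\pm1\}^n$ have support $A$ with $|A|\le l$. Suppose that $\tilde{\bm u}\in\F^{\mc I}$ differs from $\mb U\bm v$ in at most $l/q^4$ entries. From $\tilde{\bm u}$ one can compute in polynomial time a set $\hat A$ with $|\hat A\mathbin\triangle A|\le K$.
\end{theorem}
\begin{IEEEproof}
The algorithm has two steps.
\begin{enumerate}
\item Compute $\mc N=\{F\in\mc L:\Psi_{\tilde{\bm u}}(F,F',G)=0\text{ for all }F'\in\mc L,\ G\in\mc G\}$.
\item Output $\hat A=\{j\in[n]:F(j)=0\text{ for all }F\in\mc N\}$.
\end{enumerate}
The first step solves $O(l^2)$ linear equations in $O(l)$ unknowns, so the running time is polynomial.

Put $\bm u=\tilde{\bm u}-\mb U\bm v$. The subspace $\mc G_{\bm u}$ of Lemma~\ref{lem:form} is used only in the analysis. Its codimension is at most $l\,q^{-4+o(1)}$, whereas
\[
\dim\mc G=h^c/m^c\ge l\,q^{-2-o(1)}.
\]
So it contains a nonzero polynomial $G_0$. By Lemma~\ref{lem:curve}(a), $G_0$ vanishes on at most $ch^c$ items.

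We first bound the number of missed items. If $F\in\mc N$, then by Lemma~\ref{lem:form}, for all $F'\in\mc L$,
\[
0=\Psi_{\tilde{\bm u}}(F,F',G_0)=\sum_{j\in A}v_jF(j)G_0(j)F'(j).
\]
Lemma~\ref{lem:curve}(b) gives $F(j)G_0(j)=0$ for every $j\in A$. Thus every $j\in A$ with $G_0(j)\ne0$ lies in $\hat A$, and $|A\setminus\hat A|\le ch^c$.

Next we bound the size of $\hat A$. Again by Lemma~\ref{lem:form}, the space $\mc N$ contains every $F\in\mc L$ that vanishes on $A$ and has all its components in $\mc G_{\bm u}$. Hence $\mc N$ has codimension at most $|A|+w$, where
\[
w=Em^c\mu^c\,l/q^4\le l\,q^{-2+o(1)}.
\]
The evaluation functionals at the items of $\hat A$ vanish on $\mc N$. They therefore span a space of dimension at most $|A|+w<2l$. Any $2l$ or fewer of them are independent, so $|\hat A|\le|A|+w$. Consequently
\[
|\hat A\mathbin\triangle A|=|\hat A|-|A|+2|A\setminus\hat A|\le w+2cl/q\le K .
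\]
\end{IEEEproof}

\subsubsection{Decoding the expander checks}

\begin{theorem}\label{thm:expdec}
Let $\bm x,\bm x_1\in\{0,1\}^n$ satisfy $\norm{\bm x-\bm x_1}_0\le K$. Suppose that an integer vector $\tilde{\bm u}$ differs from $\mb B\bm x$ in at most $Dd^2/32$ entries. From $\bm x_1$ and $\tilde{\bm u}$ one can compute in polynomial time a vector $\hat{\bm x}\in\{0,1\}^n$ with $\norm{\hat{\bm x}-\bm x}_0\le d^2/4$.
\end{theorem}
\begin{IEEEproof}
Start from $\hat{\bm x}=\bm x_1$ and maintain the residual $\bm r=\tilde{\bm u}-\mb B\hat{\bm x}$. Each item is incident to $D$ coordinates of $\bm r$. While some item $j$ has at least $3D/4$ incident coordinates equal to the same nonzero integer $a$, add $a$ to $\hat x_j$.

Each update lowers $\norm{\bm r}_0$ by at least $D/2$. Since $d^2\le K$, initially $\norm{\bm r}_0\le2DK$. There are thus at most $4K$ updates, all integers have polynomial bit length, and the support $A$ of $\bm x-\hat{\bm x}$ always has size at most $5K$.

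By expansion, at least $\frac{15}{16}D|A|$ rows of $\mb B$ meet $A$. So at least $\frac78D|A|$ rows meet $A$ exactly once. Suppose that $|A|\ge d^2/4$. Then at most $\frac18D|A|$ of these rows carry a wrong entry of $\tilde{\bm u}$. Hence some $j\in A$ has at least $3D/4$ incident coordinates of $\bm r$ equal to $x_j-\hat x_j\ne0$, and another update is possible. At termination, therefore, $|A|<d^2/4$. Finally, replace each entry outside $\{0,1\}$ by $0$, which creates no new error.
\end{IEEEproof}

\subsection{The overall pooling matrix and decoding algorithm}\label{sec:final}

\begin{theorem}\label{thm:final}
Let $(n,l,d)$ be admissible with $n$ sufficiently large. The matrix
\[
\mb R=\begin{bmatrix}\mb Q\\\mb P\end{bmatrix}
\]
has height at most $10^5\Phi$ and is constructed in deterministic polynomial time. Let $\bm x,\bm x_0\in\{0,1\}^n$ satisfy $\norm{\bm x-\bm x_0}_0\le l$. Given $\bm x_0$ and any $\bm y$ with $\norm{\bm y-\mb R\bm x}_\infty\le d$, a deterministic polynomial-time algorithm returns $\hat{\bm x}\in\{0,1\}^n$ with $\norm{\hat{\bm x}-\bm x}_0\le d^2/4$.
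\end{theorem}
\begin{IEEEproof}
The height bound follows from Theorems~\ref{thm:Q} and~\ref{thm:P}. All fields, tables and matrices above have size $n^{O(1)}$, and $W^8=O(l)$, so the construction takes polynomial time. The decoder has two steps.

\underline{Step A}: Apply Theorem~\ref{thm:Q} to the outcomes of $\mb Q$, and then Theorem~\ref{thm:algdec} with $\bm v=\bm x-\bm x_0$. Flip the entries of $\bm x_0$ on the resulting set $\hat A$. This gives a vector $\bm x_1$ within Hamming distance $K$ of $\bm x$.

\underline{Step B}: Apply Theorem~\ref{thm:P} to the outcomes of $\mb P$, and then Theorem~\ref{thm:expdec} starting from $\bm x_1$.
\end{IEEEproof}

\section{Proofs of the Fundamental Limits}\label{sec:proofs}

\subsection{Proof of achievability (Lemma~\ref{lem:ach})}
Use Theorem~\ref{thm:final} with $\bm x_0=\bm 0$. It remains to check the detecting property. Suppose that two data vectors satisfy $\norm{\mb R\bm x-\mb R\bm x'}_\infty\le2d$. Then $(\mb R\bm x+\mb R\bm x')/2$ is a possible outcome for both. On this outcome the decoder returns a vector within distance $d^2/4$ of each. Hence $\norm{\bm x-\bm x'}_0\le d^2/2$.\hfill$\blacksquare$

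\subsection{Proof of the converse (Lemma~\ref{lem:conv})}
Let $\mb R$ be $(n,k,d,l)$-detecting, with $s$ rows. Take $l$ disjoint blocks of $\lfloor n/l\rfloor$ items, and choose one defective uniformly and independently in each block. The resulting random vector $\bm x$ has entropy $l\log\lfloor n/l\rfloor$.

Each count $(\mb R\bm x)_i$ is a sum of $l$ independent Bernoulli variables, so its variance is at most $l/4$. The integer $V_i=\lfloor(\mb R\bm x)_i/(2d)\rfloor$ therefore has standard deviation at most
\[
\frac{\sqrt l}{4d}+\frac12\le\frac{3\sqrt l}{4d}.
\]
An integer variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+1/12))$ \cite{CT}. Thus $H(V_i)\le\frac12\log(l/d^2)+2$.

If two data vectors have the same values $V_1,\dots,V_s$, then all their counts differ by less than $2d$, so they are within Hamming distance $k$. It follows that $H(\bm x\mid V_1,\dots,V_s)\le k\log(n+1)$. Hence
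\[
l\log\lfloor n/l\rfloor\le s\big(\tfrac12\log(l/d^2)+2\big)+k\log(n+1),
\]
which is the claim.\hfill$\blacksquare$

\section{Discussion, Conclusion, and Future Work}\label{sec:end}

\subsection{Discussion}
Li and Wang propose solving a sparse problem by embedding a robust solution of the dense problem. Our construction carries out this proposal with constant overhead, by changing both ingredients. The dense ingredient, Theorem~\ref{thm:sim}, accepts large integer weights. The embedding can then be a code over a field of large characteristic, with $O(l)$ checks. The weights amplify the noise, and the margin $l/d^2$ pays for this amplification. This is why $\log(l/d^2)$ appears in the denominator of the pooling complexity.

\subsection{Conclusion}
For all fixed $0<2\delta\le\kappa<\lambda<1$, sparse QGT with adversarially perturbed counts has pooling complexity $\frac{1-\lambda}{\lambda-2\delta}n^\lambda$ up to an absolute constant. This order is attained by a deterministic non-adaptive plan with polynomial-time construction and decoding. We have not optimized the constants, and the size of $n$ that the proofs require is far from practical.

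\subsection{Future work}
\begin{enumerate}
\item Noise near $\sqrt l$: our theorem requires $l/d^2\ge2^{(\log n)^{3/4}}$. It does not give an explicit plan with $O(l\log(n/l))$ pools when $d$ is a small constant times $\sqrt l$.
\item The leading constant: the exact constant in Corollary~\ref{cor:poly} is not determined here.
\item Faster decoding: Theorem~\ref{thm:algdec} uses general linear algebra. The structure of the form $\Psi$ may allow nearly linear time, which \cite{LW} achieves with more pools.
\end{enumerate}

\end{document}
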